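# Local Convergence of Gradient Flow for the Surface Embedding Loss by a Riemann Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

A surface with a prescribed metric can be sought by training a neural network on a least-squares loss. Feng, Li, Panageas and Wang (2023) state that, for a wide two-layer network with squared ReLU activation, gradient flow solves the two diagonal embedding equations at $N$ sample points if the initial predictions are close to the target. We give a short proof of this convergence for Gaussian initialization, nonnegative targets, and unit samples whose limiting Gram matrix has least eigenvalue $\lambda_0>0$. One scalar tail bound and a lower Riemann sum replace the usual concentration and perturbation estimates for the Gram matrix. For failure probability $\delta$, the sufficient width falls from order $N^8\delta^{-4}\lambda_0^{-6}$ to order $N^{7/2}\lambda_0^{-4}+N\lambda_0^{-1}\log(1/\delta)$. The stated rate $e^{-\lambda_0t/4}$ needs a condition on the targets. We prove it above an explicit threshold and, for random output signs, disprove it below that threshold.

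## 1. Introduction

Neural networks are widely used to solve partial differential equations (PDEs) by minimizing a squared residual at sample points (Raissi et al., 2019). The convergence theory for this approach builds on the analysis of over-parametrized regression by Du et al. (2019). It has been developed for linear equations by Luo & Yang (2020), Gao et al. (2023), Xu et al. (2024) and Lyu (2026). Sirignano et al. (2026) treat nonlinear equations in the infinite-width limit.

Feng et al. (2023) study a nonlinear system at finite width, the isometric embedding equations of a surface. Their main result is the first of their two theorems numbered 3.1, and we know of no other proof of it. Their argument has the same three stages as those of Du et al., Gao et al. and Xu et al. First, the initial Gram matrix is shown to concentrate. Next, its change during training is bounded through the probability that a neuron changes its activation pattern. Finally, the motion of each neuron is bounded. For a squared ReLU, this also requires control of the size of every weight.

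We take a shorter route, which uses the fact that the weights lie in a plane. Cut the plane into equal sectors. If each sector initially carries almost its share of the total squared weight, then a lower Riemann sum bounds the Gram matrix from below on a whole ball of parameters. The training path is too short to leave that ball. The proof needs no random matrix estimate, no probability of an activation change, and no separate bound on the size or speed of a neuron. Its one random event depends on the data only through the number of sectors.

Several ingredients are known. The closest idea is due to Xie et al. (2017), who bound the least eigenvalue of a ReLU Gram matrix through the discrepancy of the weight directions. Our Riemann sum estimate is a one-sided version of the argument behind Koksma's inequality (Kuipers & Niederreiter, 1974). The tail bound is that of Maurer (2003), and positivity of $\lambda_0$ uses the jump argument of Du et al. The length bound goes back to Łojasiewicz (1963); Chatterjee (2022) and Safran et al. (2022) apply it to neural networks. We prove each of these in the form needed.

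The original statement requires a correction. Its dynamics involve the Gram matrix multiplied on both sides by the diagonal matrix of predictions, but its rate $e^{-\lambda_0t/4}$ omits these factors. We keep them and determine the best exponent that can be guaranteed at large width. The original rate follows whenever that exponent exceeds $\lambda_0/4$, and it fails for random output signs whenever the exponent is smaller. We do not decide the rate in the case of equality. Convergence itself holds in all three cases.

## 2. Preliminaries

### 2.1. Two-Layer Networks

Let $\sigma(s)=\max(s,0)$ and

$$
f(\mathbf W,\mathbf x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(\mathbf w_r\cdot\mathbf x)^2,\qquad \mathbf W=(\mathbf w_1,\dots,\mathbf w_m)\in\mathbb R^{2m}. \tag{1}
$$

The signs $a_r\in\{-1,1\}$ are not trained. The initial weights $\mathbf w_r(0)$ are independent standard Gaussian vectors in $\mathbb R^2$.

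We write $\|\cdot\|$ for Euclidean and operator norms, and $D_{\mathbf v}$ for the diagonal matrix with diagonal $\mathbf v$. The notation $A\succeq B$ means that $A-B$ is positive semidefinite.

### 2.2. Graphs with a Prescribed Metric

The graph of a function $h(x_1,x_2)$ has first fundamental form $(g_{ij})$ exactly when

$$
(\partial_1h)^2=g_{11}-1,\qquad(\partial_2h)^2=g_{22}-1,\qquad\partial_1h\,\partial_2h=g_{12}. \tag{2}
$$

The loss of Feng et al. contains the first two equations at finitely many points. Our results concern that same loss.

## 3. Main Results

### 3.1. Gradient Flow for the Embedding Loss

Fix unit vectors $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^2$. A vector $\mathbf v\in\mathbb R^{2N}$ has blocks $\mathbf v_k\in\mathbb R^2$ and coordinates $v_\alpha$, where $\alpha=(i,k)$. The targets are $y_{i,k}=g_{ii}(\mathbf x_k)-1\ge0$. Following Feng et al., we write $\mathbf y=(\sqrt{y_\alpha})_\alpha$. The predictions, residuals and loss are

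$$
\mathbf u_k=\nabla_{\mathbf x}f(\mathbf W,\mathbf x_k)=\frac2{\sqrt m}\sum_r a_r\,\sigma(\mathbf w_r\cdot\mathbf x_k)\,\mathbf w_r,\qquad z_\alpha=u_\alpha^2-y_\alpha,\qquad L=\|\mathbf z\|^2. \tag{3}
$$

For $\mathbf v\in\mathbb R^{2N}$ and $\mathbf w\in\mathbb R^2$, put

$$
F_{\mathbf v}(\mathbf w)=\sum_{k=1}^N s_kA_k\mathbf w,\qquad A_k=\mathbf v_k\mathbf x_k^\top+\mathbf x_k\mathbf v_k^\top. \tag{4}
$$

The *slope* $s_k$ is $1$ if $\mathbf w\cdot\mathbf x_k>0$ and $0$ if $\mathbf w\cdot\mathbf x_k<0$. On the line $\mathbf x_k^\perp$ it may be any number in $[0,1]$. Away from these lines, differentiating (3) gives

$$
\nabla_{\mathbf w_r}(\mathbf v\cdot\mathbf u)=\frac{2a_r}{\sqrt m}F_{\mathbf v}(\mathbf w_r). \tag{5}
$$

The gradient of $L$ with respect to $\mathbf u$ is $\mathbf p=4D_{\mathbf u}\mathbf z$. A *trajectory* of the gradient flow is a locally absolutely continuous curve $\mathbf W(t)$ such that, for almost every $t$ and some choice of slopes,

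$$
\dot{\mathbf w}_r=-\frac{2a_r}{\sqrt m}F_{\mathbf p}(\mathbf w_r),\qquad r=1,\dots,m. \tag{6}
$$

This includes every solution under the convention $\sigma'(0)=1$ of Feng et al. Allowing all slopes ensures that trajectories exist (Appendix A).

Define symmetric matrices $\mathbf G(\mathbf W)$ and $\mathbf G^\infty$ by

$$
\mathbf v^\top\mathbf G(\mathbf W)\mathbf v=\frac1m\sum_r\|F_{\mathbf v}(\mathbf w_r)\|^2,\qquad \mathbf v^\top\mathbf G^\infty\mathbf v=\mathbb E_{\mathbf w\sim\mathcal N(0,I)}\|F_{\mathbf v}(\mathbf w)\|^2. \tag{7}
$$

Up to the order of coordinates, $\mathbf G^\infty$ is the matrix (14) of Feng et al. Set

$$
\lambda_0=\lambda_{\min}(\mathbf G^\infty),\qquad \lambda_*=\lambda_{\min}(D_{\mathbf y}\mathbf G^\infty D_{\mathbf y}),\qquad y_{\min}=\min_\alpha y_\alpha .
$$

Then $\lambda_*\ge y_{\min}\lambda_0$. Lemma A.2 shows that $\lambda_0\le1$, and that $\lambda_0>0$ if no two samples are parallel. Some such condition is needed, since a repeated sample gives $\lambda_0=0$.

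Let $\mu$ be the minimum of $1$ and the nonzero targets. Our neighbourhood of $\mathbf y$ depends only on the targets:

$$
U=\{\mathbf u:\ \|\mathbf z\|<\mu/2,\ \text{ and } u_\alpha>0\text{ whenever }y_\alpha>0\}. \tag{8}
$$

**Theorem 3.1.** *Suppose $\lambda_0>0$ and all $y_\alpha\ge0$. Let $0<\varepsilon\le1/10$, $0<\delta<1$ and*

$$
m\ge\frac{301^3}{\varepsilon^5}\left(\frac{N^{7/2}}{\lambda_0^4}+\frac N{\lambda_0}\log\frac1\delta\right). \tag{9}
$$

*With probability at least $1-\delta$ over $\mathbf W(0)$, the following hold for every choice of signs and every trajectory with $\mathbf u(0)\in U$.*

1. *For all $t>0$, $\ \|\mathbf u(t)-\mathbf y\|_\infty\le N^{1/4}(8\lambda_0t)^{-1/2}$.*
2. *If $y_{\min}>0$, then $\|\mathbf u(t)-\mathbf y\|=O\big(e^{-32(1-6\varepsilon)\lambda_*t}\big)$. The implied constant depends only on the samples, the targets and $\varepsilon$.*

The width and rate of Feng et al. follow at once.

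**Corollary 3.2.** *Suppose $\lambda_0>0$ and $\lambda_*>\lambda_0/128$; the second condition holds whenever $y_{\min}>1/128$. If $m\ge CN^8/(\delta^4\lambda_0^6)$, then with probability at least $1-\delta$ every trajectory with $\mathbf u(0)\in U$ satisfies*

$$
\|\mathbf u(t)-\mathbf y\|=O(e^{-\lambda_0t/4}).
$$

*The constant $C$ depends only on $\lambda_*/\lambda_0$, and is absolute if $y_{\min}\ge1/100$.*

*Proof.* Choose $\varepsilon\le1/10$ with $32(1-6\varepsilon)\lambda_*\ge\lambda_0/4$. If $y_{\min}\ge1/100$, take $\varepsilon=1/30$. Since $\lambda_0\le1$, the bracket in (9) is at most $2N^8/(\delta^4\lambda_0^6)$. Since $\lambda_*>0$, all targets are positive, and part 2 applies. □

The central step in the proof of Theorem 3.1 is Proposition A.4, which gives $\mathbf G(\mathbf W)\succeq(1-5\varepsilon)\mathbf G^\infty$ on a ball around $\mathbf W(0)$. By homogeneity, the second form in (7) is an integral over the unit circle, and the first is a weighted sum of values of the same integrand. The integrand has bounded variation, so evenly spread weights give at least almost the whole integral, even after they move a little. Appendix A contains the complete proof.

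### 3.2. Optimality of the Rate

The next result shows that the condition in Corollary 3.2 cannot be dropped. It is not used in the proof of Theorem 3.1.

**Theorem 3.3.** *Suppose $\lambda_0>0$ and all $y_\alpha\ge0$. Let the $a_r$ be independent uniform signs, independent of $\mathbf W(0)$. Fix $\gamma>32\lambda_*$ and a neighbourhood $V$ of $\mathbf y$. There is $c>0$ such that, for all large $m$, with probability at least $c$ we have $\mathbf u(0)\in V$ and*

$$
e^{\gamma t}\|\mathbf u(t)-\mathbf y\|\to\infty
$$

*along every trajectory.*

If $\lambda_*<\lambda_0/128$, take $\gamma=\lambda_0/4$ and $\delta<c$. The original rate then fails at all large widths, for any fixed neighbourhood. The proof is in Appendix B.

Theorem 3.3 also shows that, with random signs, the hypothesis $\mathbf u(0)\in U$ has probability bounded away from zero as $m\to\infty$.

Feng et al. set all $a_r=1$ during their proof, and Theorem 3.1 covers this choice too. In that case, however, $\mathbf x_1\cdot\mathbf u_1(0)$ has mean $\sqrt m$ and variance $5$. Chebyshev's inequality gives $\mathbb P(\mathbf u(0)\in U)=O(1/m)$, so the original implication then holds for all targets merely because its hypothesis is unlikely.

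## 4. Examples

**Sphere.** Take the metric of $h(\mathbf x)=-\sqrt{4-\|\mathbf x\|^2}$, and distinct unit samples with both coordinates at least $1/5$. Then $y_{i,k}=x_{k,i}^2/3\ge1/75$, so Corollary 3.2 applies with an absolute constant. The limiting predictions are $\nabla h(\mathbf x_k)$, and they satisfy all three equations (2) at the samples.

**Plane.** Take the metric of $h(\mathbf x)=\beta(x_1+x_2)$ and the single sample $(1,0)$. Formula (7) gives $\mathbf G^\infty=\operatorname{diag}(2,1)$, so $\lambda_0=1$ and $\lambda_*=\beta^2$. The critical exponent is $32\beta^2$. For $\beta=1/20$ it equals $0.08$, which is less than $\lambda_0/4$.

## 5. Conclusion

For weights in the plane, a lower bound on the initial mass of each sector keeps the Gram matrix positive on a ball of parameters. When $\lambda_0>0$, this gives local convergence of gradient flow for the sampled embedding loss. For positive targets and random signs, the resulting exponent is asymptotically optimal as the width grows.

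## A. Proof of Theorem 3.1

**Proposition A.1.** *Along any trajectory, for almost every $t$,*

$$
\dot{\mathbf u}=-4\mathbf G\mathbf p,\qquad -\dot L=\|\dot{\mathbf W}\|^2=4\,\mathbf p^\top\mathbf G\mathbf p, \tag{10}
$$

*where $\mathbf G=\mathbf G(\mathbf W(t))$ is formed with the slopes used in (6).*

*Proof.* Let $\phi(t)=\mathbf w_r(t)\cdot\mathbf x_k$. Both $\phi$ and $\sigma(\phi)$ are differentiable at almost every $t>0$. If $\phi=0$ at such a time, then $\sigma(\phi)$ and $\sigma(\phi)-\phi$ attain their minima there, so both derivatives vanish. Hence $\frac d{dt}\sigma(\phi)=s\dot\phi$ almost everywhere, for any choice of slope $s$.

The chain rule with (5) is therefore valid, and (6) gives $\mathbf v\cdot\dot{\mathbf u}=-4\mathbf v^\top\mathbf G\mathbf p$ for all $\mathbf v$. The other identities follow from $\dot L=\mathbf p\cdot\dot{\mathbf u}$ and (6). □

For existence, we use the standard theorem that a locally bounded differential inclusion with closed graph and nonempty convex values has a solution from every point, and that solutions continue while they remain bounded (Filippov, 1988, §7). The inclusion (6) has these properties. By (10) and Cauchy–Schwarz, $\|\mathbf W(t)-\mathbf W(0)\|^2\le tL(0)$, so trajectories extend to all $t\ge0$.

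**Lemma A.2.** *We have $\lambda_0\le1$. If no two samples are parallel, then $\lambda_0>0$.*

*Proof.* Let $\mathbf v_1$ be a unit vector orthogonal to $\mathbf x_1$, and let the other blocks vanish. Then $A_1$ is an orthogonal matrix, so $\mathbf v^\top\mathbf G^\infty\mathbf v=\frac12\mathbb E\|\mathbf w\|^2=1$.

Now suppose $\mathbf v^\top\mathbf G^\infty\mathbf v=0$. On each open cone cut out by the lines $\mathbf x_k^\perp$, the matrix $\sum_ks_kA_k$ is constant, and so it must be zero. The lines are distinct, so crossing $\mathbf x_k^\perp$ changes this matrix by $\pm A_k$. Thus $A_k=0$, and

$$
0=\mathbf v_k^\top A_k\mathbf x_k=\|\mathbf v_k\|^2+(\mathbf v_k\cdot\mathbf x_k)^2
$$

for every $k$. Hence $\mathbf v=0$. □

Put $n=\lceil300N/(\varepsilon\lambda_0)\rceil$. Divide $\mathbb R^2\setminus\{0\}$ into consecutive half-open sectors $S_1,\dots,S_n$ of angle $2\pi/n$, and let $R_j=\{r:\mathbf w_r(0)\in S_j\}$. The next lemma is the only probabilistic estimate in the proof.

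**Lemma A.3.** *With probability at least $1-ne^{-\varepsilon^2m/(4n)}$,*

$$
M_j:=\sum_{r\in R_j}\|\mathbf w_r(0)\|^2\ge(1-\varepsilon)\frac{2m}n\qquad\text{for all }j. \tag{11}
$$

*Proof.* The length and direction of a standard Gaussian vector are independent. So $X=\|\mathbf w\|^2\,\mathbb I\{\mathbf w\in S_j\}$ has $\mathbb EX=2/n$ and $\mathbb EX^2=8/n$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\mathbb Ee^{-\theta X}\le e^{(4\theta^2-2\theta)/n}$ for $\theta>0$. By Markov's inequality, (11) fails for a given $j$ with probability at most $e^{(4\theta^2-2\varepsilon\theta)m/n}$. Take $\theta=\varepsilon/4$ and sum over $j$. □

**Proposition A.4.** *If (11) holds and $\|\mathbf W-\mathbf W(0)\|\le\varepsilon\sqrt{2m/n^3}$, then $\mathbf G(\mathbf W)\succeq(1-5\varepsilon)\mathbf G^\infty$ for every choice of slopes.*

*Proof.* Fix a unit vector $\mathbf v$. Write $F=F_{\mathbf v}$ and $K=\sum_k\|A_k\|\le2\sqrt N$, so that $\|F\|\le K$ on the unit circle. Let $T_j=S_{j-1}\cup S_j\cup S_{j+1}$, with indices modulo $n$. Let $b_j$ be the infimum of $\|F\|$ over unit vectors in $T_j$ and all slopes. We compare both forms in (7) with the lower Riemann sum $\frac2n\sum_jb_j^2$.

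*The integral.* Let $\chi_{jk}=1$ if $\mathbf x_k^\perp$ meets $T_j$, and $\chi_{jk}=0$ otherwise. In the second case, $s_k$ is constant on $T_j$. Hence unit vectors $\xi\in S_j$ and $\xi'\in T_j$ satisfy

$$
\|F(\xi)-F(\xi')\|\le d_j:=\sum_k\|A_k\|\Big(\frac{4\pi}n+\chi_{jk}\Big).
$$

It follows that $\|F(\xi)\|^2\le b_j^2+2Kd_j$. A line through the origin meets at most six of the $T_j$, so $\sum_jd_j\le(4\pi+6)K$. Integrating in polar coordinates, with $\mathbb E\|\mathbf w\|^2=2$, gives

$$
\mathbf v^\top\mathbf G^\infty\mathbf v\le\frac2n\sum_j(b_j^2+2Kd_j)\le\frac2n\sum_jb_j^2+\frac{300N}n .
$$

The last term is at most $\varepsilon\lambda_0\le\varepsilon\,\mathbf v^\top\mathbf G^\infty\mathbf v$. Therefore

$$
\frac2n\sum_jb_j^2\ge(1-\varepsilon)\,\mathbf v^\top\mathbf G^\infty\mathbf v. \tag{12}
$$

*The sum.* For $\mathbf w\in S_j$ and any $\mathbf w'\in\mathbb R^2$,

$$
b_j\|\mathbf w\|\le\|F(\mathbf w')\|+nb_j\|\mathbf w'-\mathbf w\|. \tag{13}
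$$

This is clear if $n\|\mathbf w'-\mathbf w\|\ge\|\mathbf w\|$. Otherwise the angle between the two vectors is less than $\arcsin(1/n)<2\pi/n$. Then $\mathbf w'\in T_j$, so $\|F(\mathbf w')\|\ge b_j\|\mathbf w'\|$, and (13) follows from the triangle inequality.

Apply (13) to $\mathbf w=\mathbf w_r(0)$ and $\mathbf w'=\mathbf w_r$, and take Euclidean norms over $r\in R_j$. By (11) and the bound on $\|\mathbf W-\mathbf W(0)\|$,

$$
\Big(\sum_{r\in R_j}\|F(\mathbf w_r)\|^2\Big)^{1/2}\ge b_j\Big(\sqrt{M_j}-n\|\mathbf W-\mathbf W(0)\|\Big)\ge(1-2\varepsilon)\,b_j\sqrt{2m/n}.
$$

Square, sum over $j$ and divide by $m$. The claim follows from (12) and $(1-2\varepsilon)^2(1-\varepsilon)\ge1-5\varepsilon$. □

It remains to show that the trajectory stays in this ball.

*Proof of Theorem 3.1.* Put $\rho=N^{1/4}\lambda_0^{-1/2}\ge1$. Since $n\le301N/(\varepsilon\lambda_0)$, condition (9) gives

$$
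\varepsilon^2m\ge n^3\rho^2+4n\log(1/\delta).
$$

Thus (11) fails with probability at most $ne^{-n^2/4}\delta\le\delta$, and the radius in Proposition A.4 exceeds $\rho$. Assume (11) and $\mathbf u(0)\in U$.

*The predictions stay in $U$.* By (10), $\|\mathbf z(t)\|<\mu/2$ for all $t$. If $y_\alpha>0$, then $u_\alpha^2>y_\alpha/2>|z_\alpha|$, so $u_\alpha$ never vanishes and stays positive. If $y_\alpha=0$, then $u_\alpha^2=|z_\alpha|$. In both cases $|u_\alpha-\sqrt{y_\alpha}|^2\le|z_\alpha|\le u_\alpha^2$. Together with Hölder's inequality, this gives

$$
\|\mathbf u-\mathbf y\|_\infty\le L^{1/4},\qquad\|\mathbf p\|^2\ge16\sum_\alpha|z_\alpha|^3\ge\frac{16\,L^{3/2}}{\sqrt{2N}}. \tag{14}
$$

*The weights stay in the ball.* While $\|\mathbf W-\mathbf W(0)\|\le\rho$, Proposition A.4, (10) and (14) give

$$
-\dot L=\|\dot{\mathbf W}\|^2\ge2\lambda_0\|\mathbf p\|^2\ge16\rho^{-2}L^{3/2}. \tag{15}
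$$

If $L$ reaches zero, the trajectory is constant from then on by (10). Before that time,

$$
-\frac d{dt}L^{1/4}=\frac{\|\dot{\mathbf W}\|^2}{4L^{3/4}}\ge\frac{\|\dot{\mathbf W}\|}\rho .
$$

So the path up to its first contact with the boundary of the ball has length at most $\rho L(0)^{1/4}<\rho$. No such contact can occur, and (15) holds for almost every $t\ge0$.

*The rates.* By (15), $\frac d{dt}L^{-1/2}\ge8\rho^{-2}$ while $L>0$. Hence $L^{1/4}\le\rho/\sqrt{8t}$, and (14) proves part 1.

Now let $y_{\min}>0$, so that $\lambda_*>0$. Substituting $\mathbf p=4D_{\mathbf u}\mathbf z$ in (10) and using Proposition A.4 gives

$$
-\dot L\ge64(1-5\varepsilon)\,\lambda_{\min}(D_{\mathbf u}\mathbf G^\infty D_{\mathbf u})\,L. \tag{16}
$$

By part 1 and continuity, this eigenvalue is at least $(1-\varepsilon)\lambda_*$ after a time $t_0$ that depends only on the samples, the targets and $\varepsilon$. Therefore $L(t)\le L(0)e^{-64(1-6\varepsilon)\lambda_*(t-t_0)}$ for all $t\ge0$. Finally, $\|\mathbf u-\mathbf y\|\le\sqrt{L/y_{\min}}$ because every $u_\alpha$ is positive. This proves part 2. □

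**Remark A.5.** For positive targets, the eigenvalue in (16) is at least $\lambda_0\min_\alpha u_\alpha^2$. So we also have an explicit bound for all $t\ge0$:

$$
L(t)\le L(0)\exp\Big(-64(1-5\varepsilon)\big(y_{\min}-\sqrt{L(0)}\big)\lambda_0t\Big).
$$

## B. Proof of Theorem 3.3

The samples and targets are fixed in this section. Let $\mathcal B$ be the closed ball of radius $\rho=N^{1/4}\lambda_0^{-1/2}$ around $\mathbf W(0)$.

**Lemma B.1.** *For each $\eta>0$, with probability tending to one as $m\to\infty$, we have $\|\mathbf G(\mathbf W)-\mathbf G^\infty\|\le\eta$ for all $\mathbf W\in\mathcal B$ and all slopes.*

*Proof.* Fix $0<\varepsilon\le1/10$. Lemma A.3 and Proposition A.4 apply to both $\mathbf W(0)$ and $-\mathbf W(0)$. So, with probability tending to one, $\mathbf G(\pm\mathbf W)\succeq(1-5\varepsilon)\mathbf G^\infty$ on $\mathcal B$.

Let $\mathbf v$ be a coordinate vector, so that only one matrix $A=A_k$ in (4) is nonzero. Using the slopes $1-s_k$ at $-\mathbf w_r$, we get

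$$
\mathbf v^\top\mathbf G(\mathbf W)\mathbf v+\mathbf v^\top\mathbf G(-\mathbf W)\mathbf v\le\frac1m\sum_r\|A\mathbf w_r\|^2 .
$$

At $\mathbf W(0)$, the right side tends in probability to $\mathbb E\|A\mathbf w\|^2=2\mathbf v^\top\mathbf G^\infty\mathbf v$. On $\mathcal B$, its square root differs from the value at $\mathbf W(0)$ by at most $2\rho/\sqrt m$. Hence, with probability tending to one, $\mathbf v^\top\mathbf G(\mathbf W)\mathbf v\le(1+6\varepsilon)\mathbf v^\top\mathbf G^\infty\mathbf v$ on $\mathcal B$ for all $2N$ coordinate vectors.

The positive semidefinite matrix $\mathbf G(\mathbf W)-(1-5\varepsilon)\mathbf G^\infty$ then has trace at most $11\varepsilon\operatorname{tr}\mathbf G^\infty$. Thus $\|\mathbf G(\mathbf W)-\mathbf G^\infty\|\le16\varepsilon\operatorname{tr}\mathbf G^\infty$, which is at most $\eta$ for small $\varepsilon$. □

*Proof of Theorem 3.3.* We use a standard invariant cone argument. Let $H=D_{\mathbf y}\mathbf G^\infty D_{\mathbf y}$, and let $P$ be the orthogonal projection onto its eigenspace for $\lambda_*$. Choose $\tau>0$ so that $32(\lambda_*+\tau)<\gamma$ and every other eigenvalue of $H$ is at least $\lambda_*+2\tau$.

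Choose $\eta>0$ so that $\|\mathbf u-\mathbf y\|_\infty\le\eta$ and $\|\mathbf G-\mathbf G^\infty\|\le\eta$ imply $\mathbf u\in V$ and $\|D_{\mathbf u}\mathbf GD_{\mathbf u}-H\|\le\tau$. Define

$$
Q=\|P\mathbf z\|^2-\|(I-P)\mathbf z\|^2,\qquad V'=\{\mathbf u\in U:\ \|\mathbf z\|<\eta^2,\ Q>0\}.
$$

The set $V'$ is open, and it lies in $V$ by (14). It is also nonempty. If all targets are positive, then $\mathbf u\mapsto\mathbf z$ is a local diffeomorphism at $\mathbf y$, so we may choose a small nonzero $\mathbf z$ in the range of $P$. If some $y_\alpha=0$, the corresponding coordinate vector lies in $\ker H$, and we perturb only that coordinate of $\mathbf y$.

The vector $\mathbf u(0)$ is a normalized sum of independent, identically distributed, centred vectors. Its variance in the direction $\mathbf v$ is $4\,\mathbb E\psi(\mathbf w)^2$, where

$$
\psi(\mathbf w)=\sum_k(\mathbf v_k\cdot\mathbf w)\,\sigma(\mathbf x_k\cdot\mathbf w).
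$$

If this variance vanishes, the continuous function $\psi$ is zero. Then $F_{\mathbf v}=\nabla\psi=0$ almost everywhere, and $\lambda_0>0$ forces $\mathbf v=0$. By the central limit theorem, $\mathbf u(0)$ has a nondegenerate Gaussian limit, so $\liminf_m\mathbb P(\mathbf u(0)\in V')>0$.

Suppose now that $\mathbf u(0)\in V'$, that (11) holds with $\varepsilon=1/10$, and that the conclusion of Lemma B.1 holds. For large $m$, these events occur together with probability at least some $c>0$. By Appendix A, every trajectory stays in $\mathcal B$ and satisfies $\|\mathbf u(t)-\mathbf y\|_\infty\le L(0)^{1/4}<\eta$.

By (10), $\dot{\mathbf z}=-32D_{\mathbf u}\mathbf GD_{\mathbf u}\mathbf z$. Consequently,

$$
\begin{aligned}
-\frac{\dot Q}{64}&=\mathbf z^\top(2P-I)D_{\mathbf u}\mathbf GD_{\mathbf u}\mathbf z\\
&\le\lambda_*\|P\mathbf z\|^2-(\lambda_*+2\tau)\|(I-P)\mathbf z\|^2+\tau\|\mathbf z\|^2=(\lambda_*+\tau)Q .
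\end{aligned}
$$

Thus $\|\mathbf z(t)\|^2\ge Q(t)\ge Q(0)e^{-64(\lambda_*+\tau)t}$, with $Q(0)>0$. Since $\|\mathbf z\|\le(2\|\mathbf y\|_\infty+\eta)\|\mathbf u-\mathbf y\|$ and $32(\lambda_*+\tau)<\gamma$, we conclude that $e^{\gamma t}\|\mathbf u(t)-\mathbf y\|\to\infty$. □
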